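# One-Counter Stochastic Games with Parity Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-counter stochastic games extend finite turn-based stochastic games by a counter that can be incremented, decremented and tested for zero.

We prove that the almost-sure and limit-sure problems for parity objectives are decidable in these games. Both winning sets are ultimately periodic and computable. This answers a question that Mayr, Schewe, Totzke and Wojtczak posed for the one-player case.

The answers depend on the rates at which certain probabilities decay in the counter value and, at equal rates, on polynomial factors. We show that exponential-polynomial bounds of computable size capture this information, and we decide the game by an alternating search over such bounds. We do not obtain an elementary complexity bound.

## I. Introduction

**Context.** Markov decision processes (MDPs) and stochastic games model controllers in random or hostile environments. An unbounded counter lets them describe a queue or a store of energy. Parity conditions express the ω-regular requirements on such systems.

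**Our Focus and Motivation.** We ask whether a parity objective can be met *almost-surely* (with probability 1) or *limit-surely* (with probability arbitrarily close to 1). Under an energy constraint, the controller loses when the counter runs out, so a larger counter never hurts. With *zero tests*, play continues at zero under different rules, and this monotonicity disappears. A controller may have to reach zero again and again, in the right states.

**Status Quo.** Mayr, Schewe, Totzke and Wojtczak [1], correcting [2], solved both problems for energy-parity MDPs. They closed their paper by asking whether the problems are decidable for MDPs induced by one-counter machines. Later work decided the almost-sure problem for stochastic energy-parity games [3] and approximated their values [4], still without zero tests.

The literature on one-counter MDPs and games concentrates on termination and on limit properties of the counter. Qualitative termination is decidable [5], [6], and its value can be approximated [7]. For MDPs, almost-sure termination in selected states is decidable and PSPACE-hard [5]. The limit-sure variant is also PSPACE-hard [8].

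**Our contributions** are as follows.

*1)* We decide the limit-sure and almost-sure problems for parity objectives in one-counter MDPs, with any number of colours. This settles the question from [1].

*2)* We prove this for turn-based games with two players and chance, and we compute the complete winning sets.

*3)* The main tool is a theorem on min-max linear recurrences whose solutions may have both signs. Under the conditions of Theorem 9, every supersolution that vanishes at infinity dominates one with a closed form of bounded size.

**Related work.** One-counter systems with ω-regular objectives are decidable without chance [9] and without players [10]. With a general stack, qualitative termination is undecidable already for MDPs [11].

Our recursion on colours follows Zielonka's algorithm [12] and the value-class arguments for finite stochastic games [13]. Comparisons of vanishing probabilities also govern limit-sure winning in concurrent games [14]. The analytic part builds on growth rates in multiplicative dynamic programming [15], on invariant half-lines [16] and on Laurent expansions [17].

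**Outline of the Paper.** Section II fixes notation and Section III states the result. Sections IV and V introduce the two tools, which Section VI combines. Sections VII and VIII treat the limit-sure and almost-sure problems. The appendix proves Theorem 9.

## II. Notations

**Games.** A *one-counter game* has a finite set $Q$ of states, partitioned into Max, Min and random states. Each state has a colour in $\{0,\dots,d\}$. It has a nonempty set of *zero rules*, which add $0$ or $1$ to the counter, and a nonempty set of *positive rules*, which add $-1$, $0$ or $1$. Each rule names a target state. At a random state, each of the two sets carries a positive rational probability distribution. An MDP is a game without Min states.

A *configuration* is a pair $(q,h)\in Q\times\mathbb N$, and $h$ is its *height*. Zero rules apply at height $0$ and positive rules elsewhere. Strategies may use the history and randomisation. They induce a random run $X_0X_1\dots$. We write $\mathrm{Pre}\,f(c)$ for the maximum, minimum or expectation of $f$ over the successors of $c$, according to the owner of $c$.

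**Objectives.** Max wins a run if the least colour that occurs infinitely often is even. Otherwise Min wins. The value $\mathrm{Val}(c)$ is the supremum of the winning probabilities that Max can guarantee from $c$. She wins *limit-surely* if $\mathrm{Val}(c)=1$, and *almost-surely* if one strategy guarantees probability $1$.

**Classes.** A *class modulo $p$* is a set $\{q\}\times(r+p\mathbb N)$ with $0\le r<p$. *Eventually* means at all sufficiently large heights. A set is *ultimately periodic* if it eventually agrees with a union of classes modulo some $p$. For a set $S$ of configurations, $S(h)=\{q:(q,h)\in S\}$, and $S_{>h}$ and $S_{\ge h}$ restrict $S$ by height.

**Known Results.** We use four facts.

- **(F1)** Countable, finitely branching, turn-based stochastic games with bounded Borel payoffs have values and deterministic $\varepsilon$-optimal strategies [18].
- **(F2)** Finite stochastic parity games have memoryless deterministic optimal strategies [13]. This covers terminal payoffs between the losing and the winning payoff. If Max wins almost-surely from no vertex, then Min wins almost-surely on a nonempty set that neither Max nor chance can leave [19].
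- **(F3)** Every bounded orbit of a sup-norm nonexpansive map on $\mathbb R^n$ converges to a periodic orbit of period at most $3^n$ [20].
- **(F4)** The monadic second-order (MSO) theory of $(\mathbb N,+1)$ is decidable, and its definable sets of numbers are effectively ultimately periodic [21]. The first-order theory of the real field is decidable [22].

The strategies in (F1) can be made *$\varepsilon$-perfect*, that is, $\varepsilon$-optimal after every history consistent with them. We recall the reset argument of [23].

Follow an $\varepsilon/2$-optimal strategy, and let $g_n$ be its guarantee at time $n$. Start a fresh one whenever $g_n$ is more than $\varepsilon$ below the current value. Then $g_n$ is a bounded submartingale that gains $\varepsilon/2$ at each reset, so there are almost-surely finitely many resets. By Lévy's zero-one law, the payoff is almost-surely at least $\lim g_n$. Its conditional expectation at time $n$ is therefore at least $g_n$.

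## III. Parity Conditions with Zero Tests

**Example 1.** In each round of an MDP, Max raises the counter from $0$ to a height $n$ of her choice. A fair coin then selects one of two states. The first decrements the counter with probability $\alpha\in(0,1)$ per step, and otherwise aborts the round and empties the counter. The second does the same with probability $\beta\in(0,1)$. Reaching zero without aborting shows colour $2$ in the first state and colour $1$ in the second. Everything else has colour $3$.

Max needs heights $n_i$ with $\sum\alpha^{n_i}=\infty$ and $\sum\beta^{n_i}<\infty$. By the Borel–Cantelli lemmas, she wins almost-surely if $\alpha>\beta$, and the value is $0$ if $\alpha\le\beta$.

Now let $\alpha=\beta$, and replace the first state by two copies in series. Colour $2$ then has probability of order $n\alpha^n$, and Max wins almost-surely again.

Both rates and polynomial factors therefore matter. Our main result is the following.

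**Theorem 2.** *For every one-counter game with a parity objective, the following sets are ultimately periodic and computable:*

1. *the configurations from which Max wins limit-surely;*
2. *the configurations from which Max wins almost-surely.*

*In particular, both problems are decidable for one-counter MDPs.*

**Remark 3.** A product with a deterministic parity automaton extends Theorem 2 to ω-regular objectives over states and zero tests. Exchanging the players also decides whether the value is $0$.

The proof is organised as a dispute. One player claims to guarantee a certain function. The opponent challenges the claim with a slightly different function on a smaller set, which avoids the least colour, and then the roles change. We show that functions with closed forms of bounded size suffice.

Every definition and statement below has a dual, obtained by exchanging the players, exchanging even and odd, and negating functions.

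## IV. Enforceable Functions

**Definition 4.** Max *enforces* a bounded function $f$ on a set $A$ of configurations if, for every $c\in A$ and $\varepsilon>0$, she has a strategy from $c$ such that, against every strategy of Min,

- (i) almost all runs that never leave $A$ are won by Max, and
- (ii) $\mathbb E f(X_\tau)\ge f(c)-\varepsilon$ for every bounded stopping time $\tau$ that is at most the first exit time from $A$.

This property passes to subsets of $A$ and is unaffected by adding a constant to $f$. It implies $f\le\mathrm{Pre}\,f$ on $A$.

**Lemma 5.**

1. *If Max enforces $f$ on $A$, Min enforces $g$ on $A$, and $f\le g$ outside $A$, then $f\le g$ everywhere.*
2. *Let $j$ be even, let all colours in $A$ be at least $j$, and let $f\le\mathrm{Pre}\,f$ on $A$. If Max enforces $f$ on the part of $A$ with colours above $j$, then she enforces it on $A$.*

*Proof.* (1) Play the two strategies against each other. By (i), the run leaves $A$ almost-surely. Then (ii) and bounded convergence give $f(c)\le g(c)+2\varepsilon$.

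(2) At colour $j$, Max chooses a successor that maximises $f$. During the $n$th stay among the larger colours, she uses an enforcing strategy with error $\varepsilon2^{-n}$. Summing the errors gives (ii). A run in $A$ with infinitely many visits to colour $j$ is winning, which gives (i). ∎

**Definition 6.** A *Max-plateau* of $f$ is a nonempty finite set $E$ on which $f$ has a constant value $a$, its *level*, such that

- chance cannot leave $E$;
- Min can leave $E$ only to configurations with $f>a$;
- from every configuration of $E$, Max has a strategy that never moves out of $E$ and wins almost all runs that stay in $E$.

A *witness against $f$ on $A$* with *gap* $m>0$ is a function $y$ such that $f\le y\le f+m$, $\inf(y-f)=0$, the set $B=\{y<f+m\}$ is contained in $A$, and Min enforces $y$ on $B$.

The gap can be reduced to any $m'\in(0,m)$ by passing to $\min(y,f+m')$.

**Lemma 7.** *Let $f$ be bounded with $f\le\mathrm{Pre}\,f$ on $A$. If Max does not enforce $f$ on $A$, then there is a witness $y$ against $f$ on $A$ with the following properties.*

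1. *If $y-f$ is bounded away from $0$ outside a finite set, then $\{y=f\}$ contains a Min-plateau of $f$.*
2. *If $A$ is eventually a union of classes modulo $p$, and $f$ converges exponentially fast on every class modulo $p$, then $y$ converges on every class modulo $p\cdot(3^{|Q|})!$.*

*Proof.* Put $M=\sup|f|+2$. Consider the game that ends with payoff $f$ on leaving $A$, and in which Min may also stop at any time with payoff $f$. An infinite run pays $M$ if Max wins it and $-M$ otherwise. Let $V\le f$ be its value.

If $V=f$, then $\varepsilon$-perfect strategies of Max enforce $f$. Indeed, (ii) holds because Min may stop at $\tau$. Condition (i) follows from Lévy's law, since the conditional expected payoff stays above $-M+1$.

Hence $\mu=\sup(f-V)>0$. Put $m=\mu/2$ and $y=\min(V+\mu,f+m)$. On $B$ we have $V<f-m$, so for small $\varepsilon$ a deterministic $\varepsilon$-perfect strategy of Min never stops in $B$. It satisfies (i) by Lévy's law. It satisfies (ii) because Max could switch to near-optimal play at $\tau$. Thus $y$ is a witness.

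(1) The set $\{y=f\}=\{f-V=\mu\}$ is finite and nonempty. Let $E$ be its subset on which $f$ takes its largest value $a$. On $E$ we have $V=\mathrm{Pre}\,V$ and $f\le\mathrm{Pre}\,f$, and everywhere $f\le V+\mu$.

It follows that every configuration of $E$ has a successor in $E$, and that chance cannot leave $E$. Max can leave only to $f<a$, and Min only to $V>a-\mu$. If Max won the game restricted to $E$ almost-surely from some $c$, then $V(c)>a-\mu$, which is false. So (F2) provides the plateau.

(2) We have $V(\cdot,h+p)=U_h(V(\cdot,h))$, where $U_h(z)$ is the value from height $h+p$ when reaching height $h$ ends the game with payoff $z$. Fix $h$ modulo $p$. Replacing $f$ by its limits gives one nonexpansive map $U$ with bounded orbits, and $\|U_h-U\|$ is exponentially small in $h$.

Put $D=(3^{|Q|})!$. By (F3), $U^{Di}(V(\cdot,h))$ converges as $i\to\infty$. Its distance from $V(\cdot,h+pDi)$ tends to $0$ as $h\to\infty$, uniformly in $i$. Hence $V$, and so $y$, converges on every class modulo $pD$. ∎

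## V. Tame Minorants

A *monomial* is a function $h^k\rho^h$ with *degree* $k\in\mathbb N$ and *rate* $\rho\in(0,1)$. We order monomials by growth.

**Definition 8.** A function of $h$ is *tame* if it is eventually a finite sum $\sum_iR_i(h)\rho_i^h$, with real rational functions $R_i$ and $\rho_i\in(0,1)$, and is either eventually zero or asymptotic to $a\theta$ for some $a\ne0$ and monomial $\theta$. We call $\theta$ its *order* and $a$ its *coefficient*. Its *size* is the number of terms plus the degrees of all numerators and denominators.

A nonzero tame function is eventually strictly monotone.

For $\lambda>0$, put $s^{[\lambda]}=\lambda s$ if $s\ge0$, and $s^{[\lambda]}=s/\lambda$ if $s<0$. This map is strictly increasing and positively homogeneous. For $\lambda>1$ it is convex and raises every nonzero number. For $\lambda<1$ it is concave and lowers every nonzero number. We use it to break exact ties between positive and negative terms.

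A *system* is a finite graph with max nodes, min nodes, average nodes and leaves. Each edge $(q,\delta,q')$ has a *displacement* $\delta\in\mathbb Z$. Max and min nodes have at least one outgoing edge, and leaves have none. The edges of an average node have positive weights with sum at most $1$.

For a real function $y$ of a node and a height, $Fy(q,h)$ is the maximum, minimum or weighted sum of the values $y(q',h+\delta)$. At leaves, $Fy=-\infty$.

**Theorem 9.** *Consider a system in which no simple cycle has total displacement $0$. Let $y$ tend to $0$ at every node and be tame at the leaves. Suppose that eventually $y\ge Fy$ and $y\ge-x^h$, for some $x\in(0,1)$.*

*For every $\lambda>1$ there is a function $w$, tame at every node, such that eventually*

1. *$w\le y$, and $w\ge y^{[1/\lambda]}$ at the leaves;*
2. *$w\ge Fw$, strictly wherever $w\neq0$.*

*The size of $w$ has a computable bound in the number of nodes, the displacements and the size of $y$ at the leaves.*

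The proof is in the appendix. Games may have cycles of displacement $0$, on which the parity condition matters. The next lemma removes them by solving finite windows of the game exactly.

**Lemma 10.** *Let $L$ be a union of classes modulo $P$. Let $y$ converge on every class modulo $P$, with limit $0$ on $L$, and let Min enforce $y$ on some $L_{>h}$. Suppose that eventually every configuration of $L$ has a successor in $L$, chance cannot leave $L$, Max can leave only to classes with negative limit, and Min only to classes with positive limit.*

*Let $o$ be tame on each class of $L$, with $o\le y$ eventually, and let $\lambda>1$. Then there is a function $w$, tame on each class of $L$, such that above some height*

1. *$o^{[1/\lambda]}\le w\le y$;*
2. *in the game restricted to $L$, $w\ge\mathrm{Pre}\,w$ and $w$ has no Max-plateau of nonzero level.*

*The size of $w$ has a computable bound in the game, $P$ and the size of $o$.*

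*Proof.* Fix $\ell>|Q|P$ and $M>\sup|y|$. A *window* $J$ consists of $\ell$ consecutive large heights. Let $G_J(z,o')$ be the value of the following finite game on the part of $L$ in $J$. Moves out of $L$ are forbidden. Leaving $J$ pays $z$, and Max may stop at any time for the payoff $o'$. Infinite runs pay $\pm M$ according to their winner.

For high windows, $o\le G_J(y,o)\le y$. To see this, also allow moves out of $L$, with payoff $y$. The value is then at least $o$, and it is at most $y$ because Min enforces $y$. So it is close to $0$, and optimal strategies do not use the added moves.

Letting $J$ tend to infinity gives $G_J(0,0)=0$. By (F2), near $(0,0)$ each coordinate of $G_J$ is therefore a minimum of maxima of linear forms. Their coefficients are nonnegative and sum to at most $1$.

We build a system, counting heights in units of $P$. Each class of $L$ gets a leaf, which carries $o$, and a min node, which carries $y$. Through auxiliary max and average nodes, the min node evaluates $G_J$ at the lowest height of $J$. At auxiliary nodes we define $y$ by $y=Fy$. A simple cycle makes at most $|Q|P$ jumps of $-1$ or $+\ell$ in the original height, so its displacement is not $0$.

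Apply Theorem 9 with $\sqrt\lambda$, and scale the result by $[1/\lambda']$ for some $\lambda'\in(1,\sqrt\lambda)$. Concavity preserves the supersolution inequalities. We obtain tame functions $z\le y$ and $o^{[1/\lambda]}\le o'\le o$. At the lowest height of every high window, $z\ge G_J(z,o')$, strictly where $z\ne0$.

For all but finitely many $\lambda'$, the leading terms cancel in none of the linear forms. For such a choice,
$$w(c)=\min_{J\ni c}G_J(z,o')(c)$$
is tame on each class and has bounded size. It satisfies $o'\le w\le z\le y$, and $w<z$ wherever $w\ne0$.

Given $c$, take a minimising window $J$. Let $g$ be $G_J(z,o')$ inside $J$ and $z$ outside. Then $g\ge w$, so $w(c)=g(c)\ge\mathrm{Pre}\,g(c)\ge\mathrm{Pre}\,w(c)$.

Suppose that $c$ lies in a high Max-plateau $E$ of level $a\ne0$. The set $E'=E\cap\{g=a\}$ lies inside $J$. Under Max's plateau strategy, the run almost-surely either leaves $E'$ to a configuration with $g>a$, or stays in $E'$ and pays $M$. Hence $g(c)>a$, a contradiction. ∎

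## VI. Positions and Challenges

Put $p_{-1}=s_{-1}=1$ and
$$p_{j+1}=p_j\cdot(3^{|Q|})!\cdot\big((2^{|Q|})!\big)^{|Q|}.$$
Let $s_{j+1}\ge s_j$ bound the sizes in Lemma 10 for all $P$ dividing $p_{j+1}$ and all $o$ of size at most $s_j$.

**Definition 11.** A *position* of even depth $j$ is a pair $(A,u)$ with the following properties.

- **(P1)** All colours in $A$ are at least $j$, and $u\le\mathrm{Pre}\,u$ on $A$. The set $A$ contains no Min-plateau of $u$ of nonzero level.
- **(P2)** Each class modulo $p_j$ is eventually inside or eventually outside $A$. In the first case, $u$ is tame on it, of size at most $s_j$. In the second, $u$ converges on it exponentially fast to a nonzero limit.

A *challenge* to $(A,u)$ consists of a set $K$, a union $L$ of classes modulo $p_{j+1}$, and a function $w$ that is tame of size at most $s_{j+1}$ on each class of $L$. It must satisfy the following.

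- **(C1)** $K\cup L$ is nonempty and has only colours above $j$. Moreover $K\subseteq A\cap\{u=0\}$, and eventually $K\subseteq L\subseteq A$.
- **(C2)** In $K$, Min always has a successor in $K$, chance cannot leave, and Max can leave only to $\{u<0\}$. The same holds eventually for $L$, with $\{u<0\}\setminus A$ in place of $\{u<0\}$.
- **(C3)** Eventually $w=0$ on $K$, $w>u$ on $L\setminus K$, and $w$ satisfies Lemma 10(2).

Positions of odd depth and their challenges are dual.

For a large height $H$, and $\gamma>0$ small depending on $H$, the *successor* is $(A_H,u_H)$, where $A_H=K\cup L_{>H}$ and
$$u_H=\begin{cases}0&\text{on }K,\\ w&\text{on }L_{\ge H},\\ \max(u,0)+\gamma&\text{on }(A\setminus L)_{\ge H},\\ u+\gamma&\text{elsewhere.}\end{cases}$$
In the last case, the negative values of $u$ are bounded away from $0$. So the signs of $u_H$ do not depend on $\gamma$.

**Lemma 12.** *The successor is a position of depth $j+1$, and $u_H-u$ has a positive lower bound outside $A_H$.*

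*Proof.* Property (P2), the colour condition and the lower bound follow from the definition. A plateau of nonzero level in $A_H$ would lie in $L_{>H}$, contrary to (C3).

The inequality $u_H\ge\mathrm{Pre}\,u_H$ holds on $L_{>H}$ by (C3), since Max's moves out of $L$ lead to classes with negative limit. On $K$, only a move of Max to some $c\notin K$ needs checking, and then $u(c)<0$. If $c\in A_{\ge H}$, the move starts in $L$, so $c\in L$ and $w(c)\le0$. Otherwise $u_H(c)=u(c)+\gamma<0$. ∎

The next lemma shows that every witness can be replaced by a challenge.

**Lemma 13.** *Let $(A,u)$ be a position of even depth $j$, and let $A^\circ$ be the part of $A$ with colours above $j$. Let $\lambda>1$ and $f=u^{[\lambda]}$. Let $y$ be a witness against $f$ on $A^\circ$ that converges on all classes modulo $p'=p_j\cdot(3^{|Q|})!$. Suppose that $y-f$ tends to $0$ on some class, or that $y=u=0$ somewhere.*

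*Then there is a challenge with $K\supseteq\{y=u=0\}$ such that Min enforces $u_H$ on $A_H$, for all large $H$ and sufficiently small $\gamma$.*

*Proof.* Reduce the gap $m$ below the absolute values of all nonzero limits of $f$. Let $B=\{y<f+m\}$.

*Step 1: the set $L$.* Let $L$ be the union of the classes modulo $p'$ on which $y-f\to0$. Eventually $L\subseteq B$, and $y\to0$ on $L$. On the other classes inside $A$, the limit of $y$ is positive. Outside $A$, it has the sign of the limit of $u$.

Take limits in $u\le\mathrm{Pre}\,u$ and $y\ge\mathrm{Pre}\,y$ along a class of $L$.

- At a Max class, all successors have $\lim y\le0$, and one has $\lim u\ge0$.
- At a Min class, all successors have $\lim y\ge0$, and one has $\lim y=0$.
- At a random class, all successors have $\lim u=0$, since otherwise the average of $\lim f$ would be positive. So they all have $\lim y=0$.

This gives (C2) for $L$ and the hypotheses on $L$ in Lemma 10.

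*Step 2: the period.* Call a class *heavy* if eventually $y\ge x^h$ on it, for some $x>0$. For a multiple $P$ of $p'$, let $\Sigma_P$ be the union of the heavy classes modulo $P$.

For $S\subseteq Q$, write $S\vdash_h q$ if there is $\kappa>0$ such that, for all large $h'\equiv h\pmod P$ and all $0<t\le\kappa^{h'}$,
$$y\ge t\text{ on }S\times\{h'\}\quad\text{implies}\quad y(q,h'+1)\ge\kappa t.$$
There are finitely many such statements. Choose $H_0$ beyond their thresholds, such that $L_{\ge H_0}\subseteq B$ and such that $A$ and the signs of $u$ are periodic from $H_0$ on. Define a set $R$ by
$$R(h)=\{q:y(q,h)>0\}\quad(h\le H_0),\qquad R(h+1)=\{q:R(h)\vdash_hq\}\quad(h\ge H_0).$$
On $R$, the function $y$ is positive and decays at most exponentially. The set $R$ is ultimately periodic with period $P^+=P\cdot(2^{|Q|})!$. So $R$ contains $\Sigma_P$ above $H_0$, and it is eventually contained in $\Sigma_{P^+}$.

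Composing the implications gives a closure property.

> $(*)$ Let $T\subseteq R$ be finite and nonempty, with no element more than one level below $c$. Suppose that $y(c)\ge\kappa\min_Ty$ with $\kappa>0$. If $c$ lies above $H_0$, suppose the same for all upward translates of $(c,T)$ by multiples of $P$. Then $c\in R$.

Now put $P_0=p'$ and $P_{i+1}=P_i^+$. The sets $\Sigma_{P_i}$ increase, and $\min_h|\Sigma_{P_i}(h)|$ can increase at most $|Q|$ times. So for some $P=P_i$ with $i\le|Q|$, we have $\Sigma_P(h)=\Sigma_{P^+}(h)$ for infinitely many $h$. Fix this $P$, which divides $p_{j+1}$.

Then $R(h)=\Sigma_P(h)$ for some large $h$. If $\Sigma_P(h)\vdash_hq$, the class of $(q,h+1)$ is heavy. By induction, $R=\Sigma_P$ eventually.

*Step 3: the set $K$.* Put $K=(A^\circ\cap\{u=0\})\setminus R$. It contains $\{y=u=0\}$. Every configuration with $u\ge0$ lies in $K\cup R$. Also $K_{>H_0}\subseteq L$, because the other classes in $A$ are heavy, and hence $K\subseteq B$. This gives (C1).

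Let $c\in K$ be random, and suppose that $u\ne0$ at some successor. Then
$$y(c)\ge\mathrm{Pre}\,f(c)\ge(\lambda-1/\lambda)\,\mathrm{Pre}\max(u,0)(c)>0.$$
Above $H_0$, this bound makes the class of $c$ heavy. In either case $c\in R$, which is impossible.

So a violation of (C2) at $c\in K$ has one of three forms:

- $c$ belongs to Max and has a successor in $R$;
- $c$ belongs to Min and has all successors in $R$;
- $c$ is random, has a successor in $R$, and $y\ge0$ at all successors.

In each case, $y\ge\mathrm{Pre}\,y$ and $(*)$ give $c\in R$. Thus (C2) holds.

*Step 4: the function $w$.* On heavy classes of $L$ with $u\le0$, put $o=x^h$ for a small $x>0$. On the other classes of $L$, put $o=f$. Lemma 10, applied with $\sqrt\lambda$, gives $w$ with $u^{[\sqrt\lambda]}\le w\le y$ eventually. It is positive exactly on the heavy classes of $L$. This proves (C3).

*Step 5: Min enforces $u_H$.* For large $H$ and small $\gamma$,
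$$u_H\le y\qquad\text{and}\qquad u_H\le f+m/2.$$
The first inequality uses that $y>u$ outside $K$.

The set $A_H$ contains no Max-plateau $E$ of $u_H$. By Lemma 12, its level would be $0$. So $E\subseteq B\setminus R$, while the set $T$ of Min's exits lies in $R$. Against Max's plateau strategy, a strategy that enforces $y$ must leave $E$ almost-surely. Hence $T\neq\emptyset$ and $y\ge\min_Ty$ on $E$. If $E$ lies above $H_0$, the same holds for its translates. Then $(*)$ puts a lowest configuration of $E$ into $R$, a contradiction.

Suppose that Min does not enforce $u_H$ on $A_H$. The dual of Lemma 7 gives a witness $y'$ with $u_H-m'\le y'\le u_H$, where we may take $m'\le m/2$. Max enforces $y'$ on $B'=\{y'>u_H-m'\}\subseteq A_H$.

The two inequalities above give $y'+m'\le y$ outside $B\cap B'$. By Lemma 5(1), this holds everywhere. Since $y-u_H\to0$ on $L$ and $A_H\setminus L$ is finite, $u_H-y'$ is bounded away from $0$ outside a finite set. The dual of Lemma 7(1) now gives a Max-plateau in $A_H$, which we have excluded. ∎

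We define acceptance by downward recursion on the depth. A challenge is *successful* if its successor is accepted for infinitely many $H$. A position is *accepted* if it has no successful challenge. At depth $d$ there are no challenges.

**Theorem 14.** *Let $(A,u)$ be a position of even depth.*

1. *If Max enforces $u$ on $A$, then the position is accepted.*
2. *If it is accepted, then Max enforces $u^{[\lambda]}$ on $A$ for every $\lambda>1$.*

*Proof.* We prove both statements and their duals by downward induction on the depth.

(1) Suppose that some challenge is successful, and choose a large $H$ with an accepted successor. By induction, Min enforces $g=u_H^{[1/\lambda]}$ on $A_H$ for every $\lambda>1$. For $\lambda$ close to $1$, Lemma 12 gives $\eta>0$ with $g\ge u+\eta$ outside $A_H$.

If Max enforces $u$ on $A$, then Lemma 5(1) extends this inequality to $A_H$. But $g$ and $u$ vanish on $K$ and tend to $0$ on $L$, and $K\cup L\ne\emptyset$.

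(2) Suppose that Max does not enforce $f=u^{[\lambda]}$ on $A$. By convexity, $f\le\mathrm{Pre}\,f$ on $A$. By Lemma 5(2), she does not enforce $f$ on $A^\circ$, so Lemma 7 gives a witness $y$.

If $y-f$ tends to $0$ on no class, then $\{y=f\}$ contains a Min-plateau, whose level is $0$ by (P1). So Lemma 13 applies in either case. By induction, its challenge is successful. ∎

The *sketch* of a position consists of the sets $A$, $\{u>0\}$ and $\{u<0\}$, and the tame expressions for $u$ on the classes inside $A$. At a given depth, these are $3|Q|$ subsets of $\mathbb N$ and a bounded number of real parameters.

Call a condition *definable* if it is a computable Boolean combination of MSO formulas about sets and heights, and first-order formulas about real parameters.

**Lemma 15.** *At each depth, acceptance and success are definable conditions on the sketch and the challenge.*

*Proof.* Definable conditions are closed under quantification over either sort. To see this, pass to disjunctive normal form and note that the two sorts share no variables.

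The eventual sign of a linear combination of shifted tame expressions is first-order definable. One groups equal rates, clears denominators and inspects leading coefficients. The same procedure defines tameness.

There are finitely many choices of $L$. For each, (C1) and (C2) are MSO conditions. Apart from plateaus, (C3) concerns eventual signs and which classes eventually lie in $K$.

A sufficiently high plateau of nonzero level meets each class at most once, by strict monotonicity. Its connected components are plateaus, and they have finitely many shapes up to translation. Whether the high translates of a shape are plateaus depends only on eventual signs. So (C3) is definable.

Finally, the sketch of the successor is definable from the old sketch, the challenge and $H$. The claim follows by downward induction. ∎

## VII. Limit-Sure Parity

The *root* is the position $(Q\times\mathbb N,0)$ of depth $-1$. Its challenges are made by Max. The factor $\lambda$ in Theorem 14 has no effect on the following criterion.

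**Lemma 16.** *$\mathrm{Val}(c)=1$ if, and only if, $c\in K$ for some successful challenge to the root.*

*Proof.* ($\Leftarrow$) Take an accepted successor for a large $H$. By Theorem 14(2), Max enforces $g=u_H^{[2]}$ on $A_H$. We have $g\le0$, $g(c)=0$, and $g\le-\eta$ outside $A_H$ for some $\eta>0$. An enforcing strategy with error $\varepsilon$ therefore leaves $A_H$ with probability at most $\varepsilon/\eta$. It wins almost all other runs.

($\Rightarrow$) Put $y=\max(\mathrm{Val}-1,-1/2)$. As in Lemma 7, $\varepsilon$-perfect strategies of Max enforce $y$ on $\{\mathrm{Val}>1/2\}$. So $y$ is a dual witness against the zero function. The proof of Lemma 7(2) shows that it converges on all classes modulo $(3^{|Q|})!$. The dual of Lemma 13 gives a challenge with $c\in K$, and it is successful by Theorem 14(1). ∎

*Proof of Theorem 2(1).* By Lemmas 15 and 16, the condition $\mathrm{Val}(q,h)=1$ is definable and has no free real variables. Deciding its real sentences leaves an MSO formula in $h$. The claim follows from (F4). ∎

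## VIII. Almost-Sure Parity

Call a set $Y$ of configurations *safe* if Min and chance cannot leave it, Max always has a successor in it, and every configuration has value $1$ in the game restricted to $Y$.

*Proof of Theorem 2(2).* The almost-sure winning set $W$ is safe, because almost-sure winning strategies never leave it. Conversely, on a safe set, a $1/2$-perfect strategy keeps the conditional probability of winning at least $1/2$. By Lévy's law it wins almost-surely. So $W$ is the largest safe set.

We have $(q,h+1)\in W$ exactly if Max can ensure, with probability $1$, that the run either stays above height $h$ and is winning, or first reaches height $h$ in a state of $W(h)$. Thus $W(h+1)$ is a function of $W(h)$ that does not depend on $h$. Hence $W$ is periodic from height $2^{|Q|}$ on, with period dividing $(2^{|Q|})!$.

Only finitely many sets have this form. For each one that satisfies the closure conditions, the restricted game is again a one-counter game, with residues and small heights stored in the state. Theorem 2(1) decides whether the set is safe. The largest safe candidate is $W$. ∎

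## IX. Conclusions and Future Work

Both qualitative parity problems are decidable for turn-based stochastic games with one counter and zero tests. A second counter with zero tests makes them undecidable, by simulation of Minsky machines. So does a general stack [11].

The complexity remains to be determined. Both problems are PSPACE-hard already for MDPs [5], [8], while our procedure gives no elementary upper bound. Concurrent games are not covered, since Lemma 10 relies on piecewise linear values.

## Appendix: Proof of Theorem 9

Let $n$ be the number of nodes, and let $\Delta\ge1$ bound all $|\delta|$. A *move* is a single edge of a max or min node, taken with weight $1$, or the weighted set of all edges of an average node.

### A. Three Tools

We call $f$ a *subsolution on* a set $T$ of nodes if $f\le F\hat f$ on $T$, where $\hat f$ is $f$ on $T$ and $y$ elsewhere.

**Lemma 17.** *Suppose that, from height $h_1$ on, $y\ge Fy$ and $f$ is a subsolution on $T$. Let $\limsup f\le0$, and let $f\le y$ on the $\Delta$ heights below $h_1$. If the subsolution is strict, or $f$ is strictly decreasing in $h$, then $f\le y$ from $h_1$ on.*

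*Proof.* Otherwise $f-y$ has a positive maximum, attained at finitely many points. At each such point, the subsolution inequality is an equality, realised by a move of total weight $1$ that leads only to such points. This is impossible in the strict case.

In the other case, start at such a point with largest $f$. Following these moves keeps $f$ constant. So the first repeated node recurs at the same height, which gives a simple cycle of displacement $0$. ∎

**Lemma 18.** *Let $\rho\in(0,1)$, $k\in\mathbb N$, and let $v\ge0$ be a vector. Call a move of a node $q$ with $v_q>0$ tight if its value on $v\rho^h$ is $v_q\rho^h$.*

*There is a tame $\Psi_k\sim vh^k\rho^h$ of size $O(k+1)$, zero where $v=0$, that eventually exceeds the value of every tight move by at least $\kappa h^{k-1}\rho^h$, for some $\kappa>0$. For $k=0$, the bound is $\kappa h^{-2}\rho^h$ instead.*

*Proof.* Put $\Psi_k(q,h)=v_q\rho^h\varphi(h+\beta_q)$, where $\varphi(t)=t^k$ for $k\ge1$ and $\varphi(t)=1-1/t$ for $k=0$.

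For a tight move with weights $p_e$, the numbers $\pi_e=p_ev_{q'}\rho^\delta/v_q$ sum to $1$. The excess is $v_q\rho^h\varphi'(h)(-D+o(1))$, where $D=\sum_e\pi_e(\delta+\beta_{q'}-\beta_q)$. So it suffices to make $D$ negative.

For $\beta=\log_\rho v$, Gibbs' inequality gives $D=\sum_e\pi_e\log_\rho(\pi_e/p_e)\le0$. Equality requires $\delta+\beta_{q'}=\beta_q$ on all edges of the move. Such edges form an acyclic graph. Add to each $\beta_q$ a small multiple of the length of the longest path from $q$ in that graph. ∎

**Lemma 19.** *Let $\Phi:\mathbb R^B\to[-\infty,\infty]^B$ be monotone, with $B$ finite. Let each coordinate be an infinite constant, or a finite minimum or maximum of affine functions. Then there are vectors $b,v$ such that one of the following holds for all $s\ge0$:*

- *(a) $v>0$ and $\Phi(b+sv)\le b+sv$;*
- *(b) $v\ge0$ has nonempty support $T$, and $\Phi(b+sv)\ge b+sv+v/2$ on $T$.*

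*Proof.* Fix $M>0$. For small $\xi>0$, the map $(1-\xi)\Phi$, clipped to $[M,1/\xi]^B$, has a fixed point $z$. Along a sequence $\xi\to0$, fix the affine pieces and the clipping pattern, and take a vertex of the resulting polytope of fixed points.

By Cramer's rule, $z$ is a rational function of $\xi$ along a subsequence. So $z=v/\xi+b+O(\xi)$ with $v\ge0$.

If $v\ne0$, then $\Phi(z)\ge z/(1-\xi)=z+v+O(\xi)$ on its support. Piecewise linearity gives (b) for all large $s$, and we shift $b$ along $v$.

If $v=0$, then $b\ge M$ and $\Phi(b)\le b$. If this happens for every $M$, one of the polyhedra that make up $\{\Phi(z)\le z\}$ has points with arbitrarily large least coordinate. It contains a ray as in (a). ∎

Applying the lemma to $-\Phi(-z)$ gives the dual alternatives:

- (a⁻) $v>0$ and $\Phi(b-sv)\ge b-sv$;
- (b⁻) $\Phi(b-sv)\le b-sv-v/2$ on the nonempty support $T$ of $v\ge0$.

After shifting $b$, the optimal edges can be chosen independently of $s$. For an upper bound on $\Phi$, the *relevant* moves are the optimal edge of each min node and all moves of the other nodes. For a lower bound, exchange min and max. In (a) and (a⁻), the linear part of each finite relevant move takes $v$ to at most $v_q$. In (b) and (b⁻), on $T$, it takes $v$ to at least $v_q$.

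### B. Sorting the Nodes

Select one move at each node of some set, and discard the edges that leave the set. This gives a matrix $A(x)$, to which an edge contributes $p_ex^\delta$. If $A(x)$ is irreducible, its spectral radius is analytic and semialgebraic in $x>0$. It is unbounded, since some cycle has nonzero displacement. So it equals $1$ at only finitely many $x$.

Let $\mathcal R\subset(0,1)$ be a finite set that contains all these $x<1$, the rates of the orders at the leaves, and a rate $\rho$ with $\min(y,0)=o(\rho^h)$. Whenever $(I-A(x))^{-1}$ exists as a rational matrix, its positive poles have order at most $N=2\Delta n$.

For a monomial $\theta$, put
$$a_\theta(q)=\liminf_{h\to\infty}\frac{y(q,h)}{\theta(h)}.$$
As $\theta$ grows, $a_\theta(q)$ is first infinite of one sign, then finite and nonzero at most once, and then $0$. Any of these phases may be absent.

Let $F_\rho$ act on vectors like $F$, with $\rho^\delta z_{q'}$ in place of $y(q',h+\delta)$. A sum that contains $-\infty$ is $-\infty$. For $\theta$ of rate $\rho$,
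$$a_\theta\ge F_\rho a_\theta.\tag{1}$$

Let $k_0$ bound the degrees of the orders at the leaves. Choose $k^*\in[k_0,k_0+n(N+2)]$ such that, for all $\rho\in\mathcal R$, every node with nonzero $a$ at $h^{k^*}\rho^h$ has infinite $a$ at $h^{k^*+N+1}\rho^h$. This is possible because each node excludes at most $N+2$ values.

List the monomials with rate in $\mathcal R$ and degree at most $k^*$ as $\theta_1<\dots<\theta_r$. A node is *exact at $\theta_i$* if $a_{\theta_i}$ is finite and nonzero there.

At any other node, $a$ is infinite on an initial segment of the list and $0$ afterwards. The node lies in the *gap* after that segment, and is positive or negative according to the sign. A gap is *narrow* if its ends have the same rate, and *wide* if they have different rates.

There are also two outer gaps. The *top gap*, above $\theta_r$, has only positive nodes. In the *bottom gap*, below $\theta_1$, we call a node *zero* if $y\ge0$ eventually, and negative otherwise.

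### C. The Construction

Fix $\lambda>\lambda_1>\dots>\lambda_{r+1}>1$. We treat the nodes from the bottom up, and within each gap we treat the negative nodes last. The function $w$ will have this shape:

- At an exact node with $a=a_{\theta_i}(q)$, it has order $\theta_i$ and a coefficient in $[a^{[1/\lambda_i]},a^{[1/\lambda_{i+1}]})$.
- At a positive gap node, $0<w=o(y)$.
- At a negative gap node, $w$ is negative, and its order is the upper end of the gap.
- At a zero node, $w=0$.

This gives claim (1) of the theorem. It also gives a *margin*: where $w$ has order $\theta$, eventually $y-w\ge\eta\theta$ for some $\eta>0$. It remains to secure claim (2).

**Large negative successors.** Let $\theta^+$ be the first listed monomial with $a_{\theta^+}(q)=0$. Suppose that a move of $q$ meets a negative node whose order under $w$ is at least $\theta^+$. Then its value under $w$ is eventually at most $-\eta\theta^+$, for some $\eta>0$.

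This is clear for an edge. For an average, let $\theta'$ be the largest order among its successors. The margin gives $Fw\le y-\eta'\theta'$ at $q$. Since $Fw/\theta'$ converges and $a_{\theta'}(q)=0$, its limit is at most $-\eta'$.

Such moves therefore satisfy the required inequality, provided that negative gap nodes get small enough coefficients. This is not circular. The constant matters only if the successor has order exactly $\theta^+$. It is then either already treated, or exact with a margin fixed in advance.

**Boundary values.** To treat a set $B$ at a monomial $\theta$, we give the other nodes values $g$:

- A treated node with $w=o(\theta)$ gets $0$.
- A treated node of order $\theta$ gets a number strictly between its coefficient and $a_\theta$.
- Every other node gets $+\infty$ or $-\infty$, according to its sign.

In Cases 1 and 2, $\theta=h^k\rho^h$ is the lower end of a narrow gap, and $\Phi$ is $F_\rho$ with boundary $g$. No coordinate of $\Phi$ is $+\infty$, by (1) at the upper end of the gap.

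**Case 1: positive nodes of a narrow gap.** Let $B$ be the set of these nodes, and apply Lemma 19.

Under (b), put $f=(b+\varepsilon\max(h-h_1,0)\,v)\,\theta$ on $T$. Replacing $F$ by $\Phi$ causes errors of $(O(\varepsilon)+o(1))\theta$. Nodes with boundary value $+\infty$ have $a_{h\theta}>0$. So $f$ is a strict subsolution for small $\varepsilon$ and large $h_1$. Since $y/\theta\to\infty$ on $B$, Lemma 17 gives $a_{h\theta}>0$ on $T$, which is false.

So (a) holds. Put $w=b\theta+s\Psi_k$, with $\Psi_k$ from Lemma 18 for $v$. The adverse errors are $O(\theta/h)$ if $k\ge1$, and have a lower rate if $k=0$. For large $s$, the excess of $s\Psi_k$ absorbs them.

**Case 2: negative nodes of a narrow gap.** Let $B$ be the set of those not yet treated.

Under (a⁻), the estimate just used makes $b\theta-s\Psi_k$ a strict subsolution for all large $s$, from a height $h_1$ that does not depend on $s$. Taking $s$ large enough for Lemma 17 gives $y\ge-O(\theta)$, which is false.

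So (b⁻) holds. Put $w=(b-\varepsilon hv)\theta$ on $T$, with $\varepsilon$ small. The errors are again $(O(\varepsilon)+o(1))\theta$, and the nodes of $B\setminus T$ will receive values below $b\theta$. Hence $w>Fw$ on $T$. Repeat with $B\setminus T$.

**Case 3: exact nodes.** Let $B$ be the set of nodes of one sign that are exact at $\theta_i$. For this case only, multiply $y$ by $1/\lambda_i$ if the sign is positive, and by $\lambda_i$ if it is negative. Nodes treated earlier keep a margin. Let $a$ be the new vector $a_{\theta_i}$.

Call a move of $q\in B$ *critical* if its value on $a$ is $a_q$, and it meets only $B$ and nodes with $a=0$. Any other move of value at most $a_q$ is *harmless*: it satisfies the required strict inequality once the coefficients of $w$ on $B$ are close to $a$. For an average that meets the opposite sign, this follows from the margin. By (1), moves of value above $a_q$ occur only at min nodes, and every min node has a critical or harmless edge.

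Critical moves are tight for $|a|$ on $B$, and we take $\Psi$ for this vector. If $\theta_i$ has degree $0$, put $w=a\theta_i+\varepsilon\Psi_0$. This works because, at the nodes with $a=0$, the function $w$ is nonpositive or has a lower rate.

Otherwise write $\theta_i=h\theta$ with $\theta=h^k\rho^h$, and take boundary values at $\theta$. For $z\in\mathbb R^B$, extended by $g$, give a critical move the second-order value
$$\sum_ep_e\rho^\delta\big(z_{q'}+(k+1)\,\delta\,a_{q'}\big).$$
If this is $-\infty$, the move meets a negative node of order $\theta_i$ and is harmless too. Give harmless moves the value $-\infty$ and all remaining moves $+\infty$. This defines $\Phi$.

Under (b), choose $0<\varepsilon'\ll\varepsilon\ll1$ and a large $h_1$. Then
$$(a-\varepsilon'|a|)\,\theta_i+\big(b+\varepsilon\max(h-h_1,0)\,v\big)\,\theta$$
is a strict subsolution on $T$. Indeed, its $\theta_i$-terms balance on critical moves, and the errors are $(O(\varepsilon)+o(1))\theta$. It lies below $y$ near $h_1$, and on $B\setminus T$ from there on. Lemma 17 gives $a\ge a-\varepsilon'|a|+\varepsilon v>a$ on $T$, a contradiction.

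So (a) holds, and $w=a\theta_i+b\theta+\varepsilon\Psi_{k+1}$ works for small $\varepsilon$.

**Case 4: a wide gap.** Let its ends be $\theta=h^{k^*}\rho^h$ and $\theta^+=\sigma^h$. Treated nodes with $w=o(\theta^+)$ get boundary value $0$. The other nodes outside $B$ get $\pm\infty$. Use $\Phi=F_\sigma+1$ for the positive nodes and $\Phi=F_\sigma-1$ for the untreated negative nodes. Again no coordinate is $+\infty$.

Under (a) or (a⁻), consider any selection of relevant moves, counting infinite moves as zero rows. Its matrix has spectral radius below $1$ at $\sigma$, and hence throughout $(\rho,\sigma]$, by the choice of $\mathcal R$.

Let $z(x)$ be the componentwise maximum of $(I-A(x))^{-1}\mathbf 1$ over these selections. By policy iteration, $z\ge\mathbf 1+Az$ for every selection. Just to the right of $\rho$, the function $z$ is rational. Put
$$W(q,h)=\operatorname*{Res}_{x=\rho}\frac{z_q(x)\,x^h}{(x-\rho)^{k^*+2}}.$$
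A rational function that is positive just right of $\rho$, with a pole of order $e\ge1$ there, gives in this way a function asymptotic to a positive multiple of $h^{e-1}\rho^h$. So $W$ is positive and tame, of degree between $k^*+1$ and $k^*+N+1$. It exceeds the value of each finite relevant move by at least a positive multiple of $h\theta$.

Under (b) or (b⁻), put $Z=2v\theta^+-\Psi_0$, with $\Psi_0$ for $v$ and rate $\sigma$. On $T$, the value of each finite relevant move exceeds $Z$ by at least a positive multiple of $\theta^+/h^2$.

*Positive nodes.* Suppose (b). Take a large $h_1$ and $t=h_1^3\theta(h_1)/\theta^+(h_1)$. From $h_1$ on, the excess for $tZ$ dominates the contribution $-O(\theta)$ of the treated nodes. Also $tZ\le y$ near $h_1$, by the choice of $k^*$. Lemma 17 gives $a_{\theta^+}>0$ on $T$, which is false. So (a) holds, and we put $w=W$.

*Negative nodes.* Under (a⁻), Lemma 17 gives $y\ge-sW$ for large $s$, contrary to the choice of $k^*$. So (b⁻) holds. Put $w=-\varepsilon Z$ on $T$, and repeat with the remaining nodes.

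**Case 5: the bottom gap.** At a zero node, $Fw\le0$. For max and min nodes this follows from (1) at $\theta_1$. For averages it follows from the margin, as above.

Treat the negative nodes as in Case 4, with $\rho=0$. Only the exclusion of (a⁻) changes. Under (a⁻), every positive multiple of $-z(x)x^h$ is a strict subsolution, for all small $x>0$, from a fixed height $h_1$. Lemma 17 gives $y(q,h)\ge-Cz_q(x)x^{h-h_1}$ with $C$ independent of $x$. As $z$ is bounded by a power of $1/x$, letting $x\to0$ gives $y\ge0$ eventually. This is false for negative nodes.

**Case 6: the top gap.** Let $B$ be its set of nodes, and let $\rho=\max\mathcal R$. Form $\Phi$ as in Case 4 for each $\sigma\in(\rho,1)$. If (a) holds for some $\sigma$, put $w=W$.

Otherwise every $\sigma$ gives a vector $v$ as in (b), which we normalise to have maximum $1$. Fix a large $h_1$. Let $t$ be the minimum of $y$ on $B$ over the $\Delta$ heights below $h_1$. Let $\eta$ be the supremum of $\max(-y,0)$ over all nodes from height $h_1-\Delta$ on. Then $t>\eta$, because $y/\theta_r\to\infty$ on $B$ and $y\ge-O(\theta_r)$ everywhere.

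The function $tv\sigma^{h-h_1+\Delta}-\eta$ is a strictly decreasing subsolution on $T$, so it lies below $y$ by Lemma 17. Let $\sigma\to1$ along a sequence with $v_q=1$ at a fixed node $q$. Then $y(q,h)\ge t-\eta>0$ for all $h\ge h_1$, which contradicts $y\to0$.

All nodes are now treated, and every function constructed has size $O(k^*+N)$. This proves Theorem 9. ∎

## References

[1] R. Mayr, S. Schewe, P. Totzke, D. Wojtczak. MDPs with energy-parity objectives. LICS 2017.

[2] K. Chatterjee, L. Doyen. Energy and mean-payoff parity Markov decision processes. MFCS 2011.

[3] R. Mayr, S. Schewe, P. Totzke, D. Wojtczak. Simple stochastic games with almost-sure energy-parity objectives are in NP and coNP. FoSSaCS 2021.

[4] M. Dantam, R. Mayr. Approximating the value of energy-parity objectives in simple stochastic games. MFCS 2023.

[5] T. Brázdil, V. Brožek, K. Etessami, A. Kučera, D. Wojtczak. One-counter Markov decision processes. SODA 2010.

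[6] T. Brázdil, V. Brožek, K. Etessami. One-counter stochastic games. FSTTCS 2010.

[7] T. Brázdil, V. Brožek, K. Etessami, A. Kučera. Approximating the termination value of one-counter MDPs and stochastic games. Inf. Comput., 2013.

[8] S. Göller, M. Lohrey. Branching-time model checking of one-counter processes. STACS 2010.

[9] O. Serre. Parity games played on transition graphs of one-counter processes. FoSSaCS 2006.

[10] T. Brázdil, S. Kiefer, A. Kučera. Efficient analysis of probabilistic programs with an unbounded counter. J. ACM, 2014.

[11] K. Etessami, M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. J. ACM, 2015.

[12] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci., 1998.

[13] K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA 2004.

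[14] L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. LICS 2000.

[15] W. H. M. Zijm. Generalized eigenvectors and sets of nonnegative matrices. Linear Algebra Appl., 1984.

[16] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. Math. Oper. Res., 1980.

[17] B. L. Miller, A. F. Veinott. Discrete dynamic programming with a small interest rate. Ann. Math. Statist., 1969.

[18] D. A. Martin. The determinacy of Blackwell games. J. Symb. Logic, 1998.

[19] H. Gimbert, F. Horn. Solving simple stochastic tail games. SODA 2010.

[20] B. Lemmens, M. Scheutzow. On the dynamics of sup-norm non-expansive maps. Ergodic Theory Dynam. Systems, 2005.

[21] J. R. Büchi. On a decision method in restricted second order arithmetic. Logic, Methodology and Philosophy of Science, 1962.

[22] A. Tarski. A Decision Method for Elementary Algebra and Geometry. 1951.

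[23] H. Gimbert, E. Kelmendi. Submixing and shift-invariant stochastic games. Int. J. Game Theory, 2023.
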